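\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{cite}
\newcommand{\tail}[1]{\mathsf{tail}(#1)}
\newcommand{\outset}[1]{\mathsf{out}(#1)}
\newcommand{\inset}[1]{\mathsf{in}(#1)}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\hX}{\hat{\bm{X}}}
\newcommand{\bR}{\bm{R}}
\newcommand{\Cp}{\cC_{\mathrm{p}}}
\newcommand{\Cs}{\cC_{\mathrm{s}}}
\newcommand{\Cw}{\cC_{\mathrm{w}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Code and Capacity Reductions for\\ Secure Network and Index Coding}
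\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ong, Vellambi, Kliewer, and Yeoh related secure network coding to secure index coding for zero-error, perfectly secure codes of a fixed block size. For acyclic networks with independent uniform messages and keys, we strengthen their result in two ways. First, the eavesdroppers can be removed. Every secure network- or index-coding instance is code-equivalent to an ordinary index-coding instance, with error and variational leakage preserved up to a factor independent of the block size. Every bounded part of its weak-secrecy capacity region can also be read from the capacity region of an ordinary network. Second, the network-to-index reduction extends to capacity regions, wherever the sources are located. The strong-secrecy region of any network is an affine slice of that of an index-coding instance with a single eavesdropper, which has no side information. The same holds for zero error and perfect secrecy, at given key rates, if the original eavesdroppers are kept as well. The capacity reduction from index to network coding is proved for weak secrecy only.
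\end{abstract}

\section{Introduction}

A reduction between two communication problems transfers codes and converses from one to the other without solving either. Known reductions connect multiple-unicast network coding with multiple-multicast network coding~\cite{dz06,wle13b}, with secure network coding~\cite{cg12,huang18}, and with index coding~\cite{esg10,eel15}.

Ong, Vellambi, Kliewer, and Yeoh~\cite{ovky17} carried the last of these to the secure setting. They mapped the secure network-coding model of Chan and Grant~\cite{cg08} to the secure index-coding model of Dau, Skachek, and Chee~\cite{dsc12}, and conversely, for zero-error, perfectly secure codes of a fixed block size. Non-zero error and leakage were treated in~\cite{okvy18}. There, the index-to-network mapping requires deterministic source vertices, and one of the leakage bounds grows with the block size. Later work~\cite{ov20,ovky21} completed the code translation and derived a rate equivalence.

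Two features of this approach motivate the present paper. First, each eavesdropper is mapped to an eavesdropper, which leaves open whether the secure problems reduce to the \emph{ordinary} ones, that is, those without eavesdroppers. Huang, Ho, Langberg, and Kliewer~\cite{huang18} gave such a reduction for a single unicast in which at most one link is eavesdropped. For index coding, Liu et al.~\cite{liu22} expressed the leakage rate to a guessing adversary through an instance with one extra receiver. We know of no reduction for general connection requirements and eavesdropping patterns.

Second, the network-to-index mapping of~\cite{ovky17} is built on that of Effros, El Rouayheb, and Langberg~\cite{eel15}, whose proof matches the broadcast alphabet exactly to the edge alphabets. A capacity region allows a mismatch of $o(n)$ bits at block size $n$. Even without eavesdroppers, that mapping was shown to preserve capacity regions only in special cases, such as colocated sources~\cite{eel15} and linear codes~\cite{wle13a}. The general case is tied to the edge-removal problem~\cite{wle13a}.

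We address both points. The following results allow any acyclic network, any connection requirement, any eavesdropping pattern, non-linear codes, and private keys at all vertices.
\begin{itemize}
\item Secure index and network coding both reduce to ordinary network coding. The reduction preserves zero-error, perfectly secure codes and weak-secrecy capacity regions. For networks, it also preserves strong-secrecy regions (Theorem~\ref{thm:net}).
\item Both are code-equivalent to ordinary index coding (Theorem~\ref{thm:code}). An index code with error probability $\hat\epsilon$ yields a secure code whose error probability and variational leakages are all at most $\hat\epsilon$. At $\hat\epsilon=0$, this is the conclusion of~\cite[Thm.~2]{ovky17} with no eavesdropper left in the index-coding instance.
\item The strong-secrecy capacity region of a network is a slice of that of an index-coding instance with one eavesdropper, which has no side information. Keeping the original eavesdroppers too gives the same statement for zero error and perfect secrecy, at given key rates (Theorem~\ref{thm:cap}). No edge-removal hypothesis is used.
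\item The weak-secrecy capacity region of an index-coding instance is a slice of an ordinary index-coding capacity region (Theorem~\ref{thm:index}).
\end{itemize}

The main tool is Lemma~\ref{lem:witness}, which identifies the variational leakage to an eavesdropper with the least error probability of two auxiliary decoders.

We assume uniform messages and keys, whereas~\cite{ovky17,okvy18} allow other distributions. We do not reduce the strong- or perfect-secrecy \emph{capacity region} of a general index-coding instance to network coding, and we do not claim that the remaining eavesdropper in Theorem~\ref{thm:cap} can be removed.

\section{Problem Definition and Notation}

Logarithms are to base 2, $[K]=\{1,\dots,K\}$, and $\bX_{\mathcal{I}}=(X_i:i\in\mathcal{I})$. The variational distance between two pmfs is $\|p-q\|=\frac12\sum|p-q|=1-\sum\min\{p,q\}$. A variable of \emph{size} $m$ takes values in $\mathbb{Z}_m$. The edges entering and leaving a vertex $v$ form the sets $\inset{v}$ and $\outset{v}$. Index sets of different kinds are disjoint.

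\subsection{Secure network coding}

\subsubsection{Instances}
An instance~\cite{cg08} consists of the following:
\begin{itemize}
\item A finite directed acyclic graph $(\cV,\cE)$, $\cE\neq\emptyset$, with edge capacities $c_e>0$.
\item A set $\cS$ of messages. Message $s$ originates at the vertex $O(s)$ and is demanded by the vertices in $\mathcal{D}(s)$.
\item A set $\cR$ of eavesdroppers. Eavesdropper $r$ observes the edges $\cB_r\subseteq\cE$ and targets the messages $\cA_r\subseteq\cS$.
\end{itemize}

\subsubsection{Codes}
A code has messages $X_s$ of size $m_s$ and a private key $X_v$ of size $m_v$ at each vertex $v$. These are all independent and uniform. Vertex $v$ holds the variables indexed by $\inset{v}\cup O^{-1}(v)\cup\{v\}$. From them, it computes a symbol $X_e$ of size $m_e$ for each $e\in\outset{v}$, and an estimate of the messages it demands. The target of eavesdropper $r$ is $\bX_{\cA_r}$, and its observation is $\bX_{\cB_r}$.

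\subsection{Secure index coding}

\subsubsection{Instances}
An instance~\cite{dsc12} has a set $\hat\cS$ of messages, all held by one sender. Receiver $t$ has the messages $\hat\cH_t$ and wants the messages $\hat\cW_t$. Eavesdropper $r$ has the messages $\hat\cB_r$ and targets a disjoint set $\hat\cA_r$.

\subsubsection{Codes}
The messages and one private key at the sender are independent and uniform on finite sets. The sender broadcasts a function $\hat C$ of them. Receiver $t$ estimates $\hX_{\hat\cW_t}$ by $\hat g_t(\hat C,\hX_{\hat\cH_t})$. The target of eavesdropper $r$ is $\hX_{\hat\cA_r}$, and its observation is $(\hat C,\hX_{\hat\cB_r})$.

\subsection{Error, leakage, and capacity regions}

In both models, $\epsilon$ is the probability that some decoder errs. If eavesdropper $r$ has target $A$ and observation $Y$, its \emph{leakage} and \emph{variational leakage} are
\begin{equation*}
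\eta_r=I(A;Y),\qquad \delta_r=\min_{q}\|p_{AY}-p_A\times q\|,
\end{equation*}
where $q$ ranges over the pmfs on the alphabet of $Y$. Note that $\delta_r=0$ if and only if $\eta_r=0$. A code is \emph{perfect} if $\epsilon=0$ and $\eta_r=0$ for all $r$. This is the requirement in~\cite{ovky17}.

Consider a sequence of codes with integer block sizes $n\to\infty$. A variable has \emph{rate} $R$ if its size $m$ satisfies $\frac1n\log m\to R$. The sequence is
\begin{itemize}
\item \emph{perfect} if each of its codes is perfect;
\item \emph{strongly secure} if $\epsilon\to0$ and $\eta_r\to0$ for all $r$;
\item \emph{weakly secure} if $\epsilon\to0$ and $\eta_r=o(n)$ for all $r$.
\end{itemize}
Here ``strong'' and ``weak'' refer to the decay of the leakage, and not to the choice of target sets as they do in~\cite{ovky17}.

The capacity regions $\Cp(I)\subseteq\Cs(I)\subseteq\Cw(I)$ of a network $I$ consist of the message-rate vectors of such sequences in which each edge $e$ has rate $c_e$. Key sizes are unrestricted. The regions are closed, by a diagonal argument. As $c_e>0$, imposing $m_e\le2^{c_en}$ gives the same regions: replace $n$ by a suitable $n(1+o(1))$. For an index-coding instance $\hat I$, the regions $\Cp(\hat I,\hat c)$, $\Cs(\hat I,\hat c)$, and $\Cw(\hat I,\hat c)$ are defined likewise, with a broadcast of rate $\hat c>0$. For an ordinary instance, we write $\cC$ for $\Cs=\Cw$.

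\subsection{Augmented instances}

From now on, $I$ denotes either a secure network-coding instance, or a secure index-coding instance together with its broadcast rate. Following~\cite{ovky17}, we treat the keys as additional sources. This gives an \emph{augmented instance} $I'$, which has the same form in both cases:
\begin{itemize}
\item The set $\cS'$ of \emph{sources} indexes the messages and the keys.
\item The ordered set $\cE$ indexes the coded symbols. For a network, these are the edges in topological order. For index coding, $\cE=\{\mathrm b\}$ is the broadcast, and $c_{\mathrm b}$ is its rate.
\item Symbol $X_e$ is a deterministic function of $\bX_{\Pi_e}$, where $\Pi_e$ indexes the sources and earlier symbols held by its encoder.
\item Decoder $t\in\cT$ holds $\bX_{\cH_t}$, where $\cH_t\subseteq\cS'\cup\cE$, and wants $\bX_{\cW_t}$, where $\cW_t\subseteq\cS'$.
\item Eavesdropper $r\in\cR$ targets $\cA_r\subseteq\cS'$ and observes $\cB_r\subseteq\cS'\cup\cE$.
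\end{itemize}
For index coding, $\Pi_{\mathrm b}=\cS'$, and $\mathrm b$ belongs to every $\cH_t$ and $\cB_r$.

The instances $I$ and $I'$ have the same codes, but a rate vector $\bR'=(R'_s:s\in\cS')$ for $I'$ also records the key rates. For given sizes and rates, put
\begin{equation*}
M_r=\prod_{s\in\cS'\setminus\cA_r}m_s,\qquad \rho_r=\sum_{s\in\cS'\setminus\cA_r}R'_s .
\end{equation*}
For a message-rate vector $\bR$, let $\bR^+$ be its extension that gives the key at vertex $v$ the rate $\sum_{e\in\outset{v}}c_e$. For index coding, the sender's key is given the rate $c_{\mathrm b}$.

\begin{lemma}\label{lem:key}
$\bR\in\Cw(I)$ if and only if $\bR^+\in\Cw(I')$. Also, $\Cp(I)$ is the closure of the projection of $\Cp(I')$ onto the message coordinates.
\end{lemma}

\begin{IEEEproof}
Every sequence for $I'$ is a sequence for $I$. Conversely, take a weakly secure sequence for a network $I$. By acyclicity, the key at a vertex is independent of the messages and the incoming symbols of that vertex, taken together. Each decoder can therefore replace its key by a constant without increasing its own error probability, and $\epsilon$ grows by a factor of at most $|\cV|$.

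Vertex $v$ now uses its key only to realise a channel with $N_v=\prod_{e\in\outset{v}}m_e$ outputs. Round each row of this channel to a pmf whose entries are multiples of $1/(nN_v)$, moving the row by at most $1/n$ in variational distance. The new channel is realised by a uniform key of size $nN_v$, which has the required rate. Coupling the vertices in topological order shows that the joint pmf of the messages and edge symbols moves by at most $|\cV|/n$. Its alphabet has size $2^{O(n)}$, so each $\eta_r$ changes by $O(1)$, and still $\epsilon\to0$. For index coding, apply the same rounding to the sender.

For the second claim, repeat a perfect code with $m_e\le2^{c_en}$ independently. This gives a perfect sequence with message rates $\frac1n\log m_s$ and finite key rates.
\end{IEEEproof}

\begin{lemma}\label{lem:strong}
If $I$ is a secure network-coding instance, then $\Cs(I)=\Cw(I)$.
\end{lemma}

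Results of this type are due to Jalali and Ho~\cite{jh12} and to Mojahedian, Gohari, and Aref~\cite{mga16}. The Appendix adapts the random-binning argument of~\cite{mga16} to the present model, where each eavesdropper has its own target set.

\section{Secrecy as a Decoding Requirement}

Fix a code for $I'$ and an eavesdropper $r$. Write
\begin{equation*}
A=\bX_{\cA_r},\qquad Z=\bX_{\cS'\setminus\cA_r},\qquad Y=\bX_{\cB_r}.
\end{equation*}
Then $Y$ is a function of $(A,Z)$, and $Z$ takes $M_r$ values. Let $\mathsf A$ and $\mathsf Y$ be the alphabets of $A$ and $Y$.

A \emph{witness of size $K$} for $r$ is a triple of functions $(\phi,\psi,\chi)$, where $W=\phi(A,Z)\in\mathbb{Z}_K$. It \emph{succeeds} when
\begin{equation*}
\psi(W)=Y\quad\text{and}\quad\chi(A,W)=Z,
\end{equation*}
and \emph{fails} otherwise. If $K=M_r$ and the witness always succeeds, the second equation forces $W$ to be independent of $A$, and the first passes this independence to $Y$. Proving secrecy through a bijection of the randomness is classical; compare Shannon's description of perfect ciphers by Latin squares~\cite{shannon49}. We need the following quantitative form.

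\begin{lemma}\label{lem:witness}
\begin{enumerate}
\item[(a)] The least failure probability of a witness of size $M_r$ equals $\delta_r$.
\item[(b)] For each integer $k\ge1$, some witness of size $2^kM_r$ fails with probability at most $(\eta_r+1)/k$.
\item[(c)] If a witness of size $K$ fails with probability $\beta$, then
\begin{equation*}
\eta_r\le\log(K/M_r)+2+\beta\log(M_r|\mathsf Y|).
\end{equation*}
\item[(d)] In a sequence of codes for $I'$ with source rates $\bR'$ and symbol rates $c_e$, we have $\eta_r=o(n)$ if and only if there are witnesses of rate $\rho_r$ with vanishing failure probability.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $N(a,y)=M_r\,p(y|a)$ be the number of values $z$ for which $(a,z)$ produces $y$. Fix $\psi$, and put $q_y=|\psi^{-1}(y)|$. For each $a$, the map $\phi(a,\cdot)$ is injective on the successful values of $z$. So at most $\min\{N(a,y),q_y\}$ of the values that produce $y$ can succeed. This bound is attained for all $(a,y)$ at once: inject that many values into $\psi^{-1}(y)$, and let $\chi$ invert the injections. The best success probability for this $\psi$ is thus
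\begin{equation}\label{eq:success}
\frac{1}{|\mathsf A|M_r}\sum_{a,y}\min\{N(a,y),q_y\}.
\end{equation}
Every non-negative integer vector $(q_y)$ with sum $K$ arises from some $\psi$.

(a) For $K=M_r$, expression~\eqref{eq:success} is $1-\|p_{AY}-p_A\times(q/M_r)\|$. It remains to show that its maximum over real $q\ge0$ with sum $M_r$ is attained at an integer vector. As the $N(a,y)$ are integers, \eqref{eq:success} is affine on each unit cube of the integer lattice. The intersection of such a cube with the hyperplane $\sum_yq_y=M_r$ has integer vertices, which proves the claim.

(b) Choose integers $q_y\ge\lfloor2^kM_r\,p(y)\rfloor$ with sum $2^kM_r$. Let $\imath(a,y)=\log(p(y|a)/p(y))$. If $\imath(a,y)\le k$, then the integer $N(a,y)$ is at most $q_y$. So the failure probability is at most $\Pr[\imath>k]\le\mathbb{E}[\imath^+]/k$. Finally, $\mathbb{E}[\imath^+]=\eta_r+\mathbb{E}[\imath^-]$, and $\mathbb{E}[\imath^-]\le\max_{0<x\le1}x\log(1/x)<1$.

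(c) We have $\eta_r\le I(A;W)+H(Y|W)$, and
\begin{align*}
I(A;W)&=H(W)-I(Z;W|A)\\
&\le\log K-\log M_r+H(Z|A,W).
\end{align*}
Apply Fano's inequality to the two conditional entropies.

(d) For one direction, use (b) with $k=\lceil\sqrt{n(\eta_r+1)}\,\rceil$, which is $o(n)$. For the other, use (c) and $\log(M_r|\mathsf Y|)=O(n)$.
\end{IEEEproof}

The size of the witness does not involve $H(Y)$. This is why the mappings below need no knowledge of the code.

\section{Mapping from Secure Index and Network Coding\\ to Network Coding}

Given $I$ and a number $L>0$, we construct an ordinary network-coding instance $J$. A destination can demand messages, but not edge symbols. We therefore test the condition $\psi(W)=Y$ through butterfly gadgets, of the kind used by Dougherty and Zeger~\cite{dz06}.

\noindent\underline{Mapping to network coding}:
\begin{itemize}
\item For each $j\in\cE\cup\cR$, there is a \emph{bottleneck} edge $(u_j,w_j)$. Its capacity is $c_j$ if $j\in\cE$, and $L$ if $j\in\cR$. All other edges have capacity $L$.
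\item For each $s\in\cS'$, a message $X_s$ originates at a vertex $w_s$. For each $e\in\cE$, a \emph{pad} message $P_e$ originates at a vertex $w'_e$. For each $r\in\cR$, a \emph{filler} message $F_r$ originates at $u_r$.
\item We say that a vertex \emph{reads} $s\in\cS'$ if it has an edge from $w_s$, and \emph{reads} $e\in\cE$ if it has edges from both $w_e$ and $w'_e$. Vertex $u_e$ reads all of $\Pi_e$ and has an edge from $w'_e$. Vertex $u_r$ reads all of $\cS'$.
\item For each $t\in\cT$, a destination $d_t$ reads $\cH_t$ and demands $\bX_{\cW_t}$.
\item For each $r\in\cR$, put $\cE_r=\cB_r\cap\cE$ and $\cS_r=\cB_r\cap\cS'$. A destination $d'_r$ has edges from $w_r$ and from each $w_e$, $e\in\cE_r$, and demands $(\bm P_{\cE_r},\bX_{\cS_r})$. A destination $d''_r$ has an edge from $w_r$, reads $\cA_r$, and demands $(\bX_{\cS'\setminus\cA_r},F_r)$.
\end{itemize}
There are no other edges. The graph is acyclic, and its size is polynomial in that of $I$ when the eavesdroppers are listed explicitly. We list message rates in the order sources, pads, fillers.

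\begin{remark}
The index-to-network mapping of~\cite[Thm.~1]{ovky17} does need the restriction to deterministic source vertices added in~\cite{okvy18}. Take two one-bit messages, a receiver that has $\hat X_2$ and wants $\hat X_1$, and an eavesdropper that has nothing and targets both messages. Every zero-error index code leaks at least one bit. In the network of~\cite{ovky17}, however, the source of $X_2$ can distribute a fresh key in place of $X_2$, which gives a perfect code. The next theorem needs no such restriction.
\end{remark}

\begin{theorem}\label{thm:net}
Let $I$ be a secure index- or network-coding instance, and let $J$ be the ordinary instance above.
\begin{enumerate}
\item[(a)] For every $\bR$ with $\sum_{s\in\cS'}R^+_s\le L$, we have $\bR\in\Cw(I)$ if and only if
\begin{equation*}
\big(\bR^+,\ (c_e)_{e\in\cE},\ (L-\rho_r)_{r\in\cR}\big)\in\cC(J),
\end{equation*}
where $\rho_r$ is computed from $\bR^+$. If $I$ is a network-coding instance, the same holds for $\Cs(I)$.
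\item[(b)] $I$ has a perfect code with sizes $(m_j:j\in\cS'\cup\cE)$ if and only if $J$ has a zero-error code in which $X_s$, $P_e$, and $F_r$ have sizes $m_s$, $m_e$, and $1$, the bottlenecks $e$ and $r$ have sizes $m_e$ and $M_r$, and the other edges have arbitrary sizes.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:net}]
By Lemmas~\ref{lem:key} and~\ref{lem:strong}, it suffices to prove (a) with $\bR^+\in\Cw(I')$ in place of $\bR\in\Cw(I)$. Let $Q_j$ denote the symbol on bottleneck $j$.

\noindent\underline{Codes for $I$ $\Rightarrow$ codes for $J$:}

Take a weakly secure sequence for $I'$, and witnesses $(\phi_r,\psi_r,\chi_r)$ from Lemma~\ref{lem:witness}(d). Give $P_e$ the size $m_e$, and $F_r$ the size $\lceil2^{n(L-\rho_r)}\rceil$. Set
\begin{equation*}
Q_e=X_e+P_e \bmod m_e,\qquad Q_r=(\phi_r(\bX_{\cS'}),F_r),
\end{equation*}
and let the vertices $w_j$ and $w'_e$ forward what they hold. A vertex that reads $e$ recovers $X_e$. By induction, $u_e$ can therefore compute $Q_e$, and $d_t$ can apply decoder $t$.

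Suppose that witness $r$ succeeds. Then $d'_r$ obtains $\bX_{\cB_r}$ using $\psi_r$, and hence $P_e=Q_e-X_e$ for $e\in\cE_r$. Also, $d''_r$ obtains its demand from $Q_r$ using $\chi_r$. So the error probability vanishes. The symbols $Q_e$ and $Q_r$ have rates $c_e$ and $L$. Every forwarded variable has rate at most $L$, since the key rates in $\bR^+$ sum to $\sum_ec_e$.

For (b), use constant fillers and the witnesses of Lemma~\ref{lem:witness}(a), which never fail.

\noindent\underline{Codes for $J$ $\Rightarrow$ codes for $I$:}

Take a sequence for $J$ with the stated rates and vanishing error. Since $J$ has no eavesdropper, we may fix all its keys to their best values. Then $Q_r$ is a function of $(\bX_{\cS'},F_r)$, so the tuple $\bm P$ of all pads is independent of $(\bX_{\cS'},Q_r)$.

Fano's inequality at $d''_r$ gives
\begin{align}
I(\bX_{\cA_r};Q_r)&=H(Q_r)-I(\bX_{\cS'\setminus\cA_r},F_r;Q_r|\bX_{\cA_r})\notag\\
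&\le H(Q_r)-H(\bX_{\cS'\setminus\cA_r},F_r)+o(n)\notag\\
&\le o(n),\label{eq:n1}
\end{align}
because $Q_r$ and the uniform tuple $(\bX_{\cS'\setminus\cA_r},F_r)$ both have rate $L$. Fano's inequality at $d'_r$ gives
\begin{equation}\label{eq:n2}
H(\bm P_{\cE_r},\bX_{\cS_r}|\bm Q_{\cE_r},Q_r)=o(n).
\end{equation}
The pads are uniform, are independent of $Q_r$, and have the same rates as the $Q_e$. Hence \eqref{eq:n2} implies
\begin{align}
H(\bm Q_{\cE_r}|\bm P,Q_r)&\le H(\bm Q_{\cE_r})-I(\bm Q_{\cE_r};\bm P_{\cE_r}|Q_r)\notag\\
&\le H(\bm Q_{\cE_r})-H(\bm P_{\cE_r})+o(n)\notag\\
&\le o(n).\label{eq:n3}
\end{align}
Combining \eqref{eq:n1}--\eqref{eq:n3} with the independence of $\bm P$ and $(\bX_{\cA_r},Q_r)$, we get
\begin{align}
&I(\bX_{\cA_r};\bm Q_{\cE_r},\bX_{\cS_r}|\bm P)\notag\\
&\quad\le I(\bX_{\cA_r};Q_r|\bm P)+H(\bm Q_{\cE_r},\bX_{\cS_r}|\bm P,Q_r)=o(n).\label{eq:n4}
\end{align}
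So the average over $\bm p$ of
\begin{equation*}
\Pr[\text{error}\,|\,\bm P=\bm p]+\frac1n\sum_{r\in\cR}I(\bX_{\cA_r};\bm Q_{\cE_r},\bX_{\cS_r}|\bm P=\bm p)
\end{equation*}
tends to zero. For each code in the sequence, fix a value $\bm p$ that minimises this quantity.

Given $\bm P=\bm p$, the sources remain independent and uniform. Define $X_e=Q_e$. Every edge leaving $w_j$, $j\in\cS'\cup\cE$, carries a function of $X_j$, and every edge leaving $w'_e$ carries a constant. Thus $X_e$ is a function of $\bX_{\Pi_e}$, and the output of $d_t$ is a function of $\bX_{\cH_t}$. These functions form a code for $I'$, and the resulting sequence is weakly secure.

For (b), decoding is error-free and the compared sizes are equal. So each $o(n)$ in \eqref{eq:n1}--\eqref{eq:n4} can be replaced by zero, and every $\bm p$ gives a perfect code.
\end{IEEEproof}

\begin{remark}
Wong, Langberg, and Effros~\cite{wle13b} showed that the capacity region of an ordinary multiple-multicast network can be obtained from that of a corresponding multiple-unicast network. Applied to $J$, this extends the reduction of~\cite{huang18} from one session and one eavesdropped link to arbitrary sessions and eavesdropping patterns, for weak- and strong-secrecy capacity regions.
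\end{remark}

\section{Mapping from Secure Network and Index Coding\\ to Index Coding}

Given $I$, we construct three index-coding instances $\hat J_0$, $\hat J_1$, and $\hat J_2$, which differ only in their eavesdroppers.

\noindent\underline{Mapping to index coding}:
\begin{itemize}
\item There is one message $\hat X_j$ for each $j\in\cS'\cup\cE\cup\cR$.
\item For each $e\in\cE$, receiver $e$ has $\Pi_e$ and wants $e$.
\item For each $t\in\cT$, receiver $t$ has $\cH_t$ and wants $\cW_t$.
\item For each $r\in\cR$, there are three receivers. Receiver $r$ has $\cS'$ and wants $r$. Receiver $r'$ has $r$ and wants $\cB_r$. Receiver $r''$ has $\cA_r\cup\{r\}$ and wants $\cS'\setminus\cA_r$.
\item $\hat J_0$ has no eavesdropper.
\item $\hat J_1$ has one eavesdropper, called the \emph{guard}, which has no message and targets $\cS'$.
\item $\hat J_2$ has the guard and, for each $r\in\cR$, an eavesdropper that has $\cB_r$ and targets $\cA_r$.
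\end{itemize}
For a rate vector $\bR'$ of $I'$, define the affine maps
\begin{align*}
\hat\bR(\bR')&=\big(\bR',\ (c_e)_{e\in\cE},\ (\rho_r)_{r\in\cR}\big),\\
c^*(\bR')&=\sum_{e\in\cE}c_e+\sum_{r\in\cR}\rho_r .
\end{align*}

\begin{remark}
The messages in $\cS'\cup\cE$ and the receivers $e$ and $t$ come from~\cite{esg10,eel15,ovky17}, as do the additive broadcast and the idea of fixing the broadcast value in the proofs below. The messages in $\cR$, their receivers, and the guard are new. The guard keeps the sources nearly independent when the broadcast is fixed. This replaces the exact matching of alphabet sizes.
\end{remark}

\begin{theorem}\label{thm:code}
Let $I$ be a secure network- or index-coding instance, and fix sizes $(m_j:j\in\cS'\cup\cE)$ for its messages, keys, and symbols. Put $m_r=M_r$ for $r\in\cR$. In $\hat J_0$, let each message $j$ have size $m_j$, and let the broadcast have size $\prod_{j\in\cE\cup\cR}m_j$. With these sizes:
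\begin{enumerate}
\item[(a)] A code for $I$ with error probability $\epsilon$ and variational leakages $\delta_r$ yields a code for $\hat J_0$ with error probability at most $\epsilon+\sum_r\delta_r$.
\item[(b)] A code for $\hat J_0$ with error probability $\hat\epsilon$ yields a code for $I$ with $\epsilon\le\hat\epsilon$ and $\delta_r\le\hat\epsilon$ for all $r$.
\end{enumerate}
In particular, $I$ has a perfect code if and only if $\hat J_0$ has a zero-error code.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:code}]
We describe both translations for arbitrary sizes $m_r$, as they will be used again.

\noindent\underline{A code for $I$ $\Rightarrow$ an index code:}

Suppose we have a code for $I'$ and, for each $r$, a witness of size $m_r$ with failure probability $\beta_r$. The sender runs the code on the sources $Y_s=\hat X_s$, $s\in\cS'$. Let $Y_e$, $e\in\cE$, be the resulting symbols, and let $Y_r=\phi_r(\hX_{\cS'})$. The sender broadcasts
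\begin{equation}\label{eq:broadcast}
\hat C=\big(\hat X_j+Y_j \bmod m_j:\ j\in\cE\cup\cR\big).
\end{equation}
Given $\hat C$, each of $\hat X_j$ and $Y_j$ determines the other, for every $j$.

Receiver $e$ therefore knows $\bm Y_{\Pi_e}$, computes $Y_e$, and recovers $\hat X_e$. Receiver $r$ computes $Y_r$ and recovers $\hat X_r$. Receiver $t$ applies decoder $t$ to $\bm Y_{\cH_t}$. If witness $r$ succeeds, receiver $r'$ finds $\bm Y_{\cB_r}=\psi_r(Y_r)$, and hence $\hX_{\cB_r}$, while receiver $r''$ decodes using $\chi_r$. Thus
\begin{equation}\label{eq:forward}
\hat\epsilon\le\epsilon+\sum_{r\in\cR}\beta_r .
\end{equation}
Lemma~\ref{lem:witness}(a) now gives (a).

\noindent\underline{An index code $\Rightarrow$ a code for $I$:}

Take an index code with message sizes $m_j$ and broadcast size $\hat m$. For each broadcast value $\sigma$, define the \emph{$\sigma$-code} for $I'$ by the encoders $\hat g_e(\sigma,\cdot)$ and the decoders $\hat g_t(\sigma,\cdot)$. Equip it with the witnesses
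\begin{equation*}
\phi_r=\hat g_r(\sigma,\cdot),\quad\psi_r=\hat g_{r'}(\sigma,\cdot),\quad\chi_r=\hat g_{r''}(\sigma,\cdot),
\end{equation*}
which have sizes $m_r$. For a source tuple $\bm x$ and $j\in\cE\cup\cR$, let $y_j^\sigma(\bm x)$ be the symbol or witness value computed by the $\sigma$-code. Let $\cG_\sigma$ be the set of source tuples on which all its decoders and all its witnesses succeed. Let $\mu_\sigma$ be the fraction of source tuples that lie in $\cG_\sigma$.

Whenever $\hat C=\sigma$ and all index receivers decode correctly,
\begin{equation}\label{eq:agree}
\hat X_j=y^\sigma_j(\hX_{\cS'})\ \text{ for all }j\in\cE\cup\cR,\quad\text{and}\quad\hX_{\cS'}\in\cG_\sigma .
\end{equation}
Indeed, the equalities follow from the correctness of the receivers $e$, by induction along the order of $\cE$, and of the receivers $r$. The correctness of the receivers $t$, $r'$, and $r''$ then says precisely that $\hX_{\cS'}\in\cG_\sigma$.

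In $\hat J_0$, we may fix the sender's key without increasing $\hat\epsilon$. By \eqref{eq:agree}, a correctly decoded message tuple is determined by its broadcast value $\sigma$ and its source part, and the latter lies in $\cG_\sigma$. So there are at most $\sum_\sigma|\cG_\sigma|$ such tuples, and
\begin{equation}\label{eq:count}
\max_\sigma\mu_\sigma\ge\frac{1-\hat\epsilon}{\hat m}\prod_{j\in\cE\cup\cR}m_j .
\end{equation}
With the sizes in the theorem, some $\sigma$ has $\mu_\sigma\ge1-\hat\epsilon$. This $\sigma$-code has error probability at most $\hat\epsilon$. Each of its witnesses has size $M_r$ and fails with probability at most $\hat\epsilon$. By Lemma~\ref{lem:witness}(a), $\delta_r\le\hat\epsilon$ for all $r$.
\end{IEEEproof}

If the sizes match only in rate, \eqref{eq:count} gives no more than $\mu_\sigma\ge2^{-o(n)}$. The guard removes this loss.

\begin{theorem}\label{thm:cap}
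Let $I$ be a secure network-coding instance.
\begin{enumerate}
\item[(a)] For every message-rate vector $\bR$ and every $\hat c\ge c^*(\bR^+)$,
\begin{equation*}
\bR\in\Cs(I)\iff\hat\bR(\bR^+)\in\Cs(\hat J_1,\hat c).
\end{equation*}
\item[(b)] For every vector $\bR'$ of message and key rates and every $\hat c\ge c^*(\bR')$,
\begin{equation*}
\bR'\in\Cp(I')\iff\hat\bR(\bR')\in\Cp(\hat J_2,\hat c).
\end{equation*}
By Lemma~\ref{lem:key}, this also determines $\Cp(I)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cap}]

\noindent\underline{Network codes $\Rightarrow$ index codes:}

Use the broadcast \eqref{eq:broadcast}. The messages $\hat X_j$, $j\in\cE\cup\cR$, are jointly uniform and independent of $\hX_{\cS'}$. So $\hat C$ is independent of $\hX_{\cS'}$, and the leakage to the guard is zero. If the witnesses have rates $\rho_r$, the broadcast has rate $c^*$. Its alphabet can be enlarged to any rate $\hat c\ge c^*$.

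For (a), Lemma~\ref{lem:key} gives a weakly secure sequence for $I'$ with rates $\bR^+$. Lemma~\ref{lem:witness}(d) gives witnesses of rates $\rho_r$ with $\beta_r\to0$. By \eqref{eq:forward}, $\hat\epsilon\to0$.

For (b), Lemma~\ref{lem:witness}(a) and \eqref{eq:forward} give $\hat\epsilon=0$. The observation $(\hat C,\hX_{\cB_r})$ is a function of $(\hat C,\bm Y_{\cB_r})$, and $\hat C$ is independent of $(\hX_{\cA_r},\bm Y_{\cB_r})$. So the leakage to eavesdropper $r$ is at most $I(\bm Y_{\cA_r};\bm Y_{\cB_r})=0$.

\noindent\underline{Index codes $\Rightarrow$ network codes:}

Note that \eqref{eq:agree} holds for randomised index codes too.

For (a), let $\hat\eta=I(\hX_{\cS'};\hat C)$ be the leakage to the guard. By \eqref{eq:agree}, the set $\{(\bm x,\sigma):\bm x\in\cG_\sigma\}$ has probability at least $1-\hat\epsilon$ under the joint pmf of $(\hX_{\cS'},\hat C)$. By Pinsker's inequality, it has probability at least $1-\hat\epsilon-\sqrt{\hat\eta}$ under the product of the marginals. The latter probability is an average of the $\mu_\sigma$. Hence
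\begin{equation*}
\max_\sigma\mu_\sigma\ge1-\hat\epsilon-\sqrt{\hat\eta}\longrightarrow1,
\end{equation*}
whatever the size of the broadcast. The maximising $\sigma$-codes have source rates $\bR^+$, edge rates $c_e$, and vanishing error. Their witnesses have rates $\rho_r$ and vanishing failure probability. By Lemma~\ref{lem:witness}(d), these codes form a weakly secure sequence. So $\bR\in\Cw(I)$, and Lemma~\ref{lem:strong} gives $\bR\in\Cs(I)$.

For (b), take a perfect code for $\hat J_2$ and any $\sigma$ of positive probability. Because of the guard, $\hX_{\cS'}$ is uniform given $\hat C=\sigma$. By \eqref{eq:agree}, $\mu_\sigma=1$, and the conditional pmf of $\hX_{\cS'\cup\cE}$ is the pmf of $\bX_{\cS'\cup\cE}$ under the $\sigma$-code. As $\hX_{\cA_r}$ is independent of $(\hat C,\hX_{\cB_r})$, we have $I(\hX_{\cA_r};\hX_{\cB_r}|\hat C=\sigma)=0$. So the $\sigma$-code is perfect, and the sequence of these codes has the required rates.
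\end{IEEEproof}

When $I$ is itself an index-coding instance, one encoder sees all the sources, and weak secrecy can be handled without the guard. The proof uses a covering argument of the kind used for colocated sources by Langberg and Effros~\cite{le11}.

\begin{theorem}\label{thm:index}
Let $I$ be a secure index-coding instance with a given broadcast rate. For every $\bR$,
\begin{equation*}
\bR\in\Cw(I)\iff\hat\bR(\bR^+)\in\cC\big(\hat J_0,c^*(\bR^+)\big).
\end{equation*}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:index}]
The forward implication follows from Lemma~\ref{lem:key}, Lemma~\ref{lem:witness}(d), and \eqref{eq:forward}.

Conversely, \eqref{eq:count} gives $\sigma$ with $\mu_\sigma\ge2^{-o(n)}$. Put $T=\lceil n/\mu_\sigma\rceil=2^{o(n)}$, and draw $\bm\theta_1,\dots,\bm\theta_T$ independently and uniformly from $\prod_{s\in\cS'}\mathbb{Z}_{m_s}$. For each $\bm x$, the probability that no $\bm x+\bm\theta_i$ lies in $\cG_\sigma$ is $(1-\mu_\sigma)^T\le e^{-n}$. Fix shifts for which this happens for a fraction at most $e^{-n}$ of all $\bm x$.

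The sender in $I$ finds the first $i\in[T]$ with $\bX_{\cS'}+\bm\theta_i\in\cG_\sigma$, taking $i=1$ if there is none. It broadcasts $i$ and $y^\sigma_{\mathrm b}(\bX_{\cS'}+\bm\theta_i)$, which together have rate $c_{\mathrm b}$. Each receiver shifts its side information, applies its decoder from the $\sigma$-code, and undoes the shift. The error probability is at most $e^{-n}$.

For eavesdropper $r$, take $W=(i,\phi_r(\bX_{\cS'}+\bm\theta_i))$, which has rate $\rho_r$. Suppose that $\bX_{\cS'}+\bm\theta_i\in\cG_\sigma$. Applying $\psi_r$ and undoing the shift recovers the eavesdropper's whole observation, including $i$, from $W$. In the same way, $\chi_r$ recovers $\bX_{\cS'\setminus\cA_r}$ from $(\bX_{\cA_r},W)$. So $W$ defines a witness that fails with probability at most $e^{-n}$. Lemma~\ref{lem:witness}(d) gives $\eta_r=o(n)$.
\end{IEEEproof}

\appendix[Proof of Lemma~\ref{lem:strong}]

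Let $\bR\in\Cw(I)$. A message of rate zero can be merged into the key at its origin and replaced by a constant, without increasing the error or the leakage. So we may assume that $\cS\ne\emptyset$ and that all $R_s>0$.

Fix $\lambda>4\sum_sR_s/\min_sR_s$ and $0<\gamma<1/(\lambda+2)$. For a code in a weakly secure sequence, put $\ell_s=\log m_s$, $\ell=\sum_{s\in\cS}\ell_s$, and $\eta=\max_r\eta_r$ (zero if $\cR=\emptyset$). Fix a code with $n$ so large that, for all $s\in\cS$,
\begin{equation}\label{eq:param}
\epsilon\le\gamma/2,\quad\gamma\ell_s\ge2,\quad\lambda\ell_s\ge4\ell,\quad\eta+2\le\gamma\ell .
\end{equation}

Run $N$ independent copies of this code, where $N\to\infty$. Put $a=\lceil2\gamma N\rceil$ and $b=\lceil\lambda\gamma N\rceil$. For each $s$, independently draw a uniformly random permutation $\pi_s$ of $\mathbb{Z}_{m_s}^N$, and write
\begin{equation*}
\pi_s(X_s^N)=(U_s,F_s,K_s),
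\end{equation*}
where the three parts have $N-a-b$, $a$, and $b$ coordinates. For fixed permutations, all these parts are independent and uniform. Over the choice of $\pi_s$, the images of two distinct inputs agree in $k$ given coordinates with probability at most $m_s^{-k}$. Let $\bm F=(F_s:s\in\cS)$.

\noindent\underline{Decoding:}
With probability tending to one, at most $\gamma N$ copies contain an error. A destination that is given $F_s$ looks for a sequence that has this value of $F_s$ and differs from its estimate of $X_s^N$ in at most $\gamma N$ places. At most $2^{N+\gamma N\ell_s}$ sequences lie within this distance. By \eqref{eq:param}, a wrong one matches $F_s$ with probability at most $2^{N+\gamma N\ell_s-a\ell_s}\le2^{-N}$. So the error probability, averaged over the permutations, vanishes.

\noindent\underline{Secrecy:}
Fix $r$ and $s\in\cA_r$, and let $V=(\bX_{\cB_r},\bX_{\cA_r\setminus\{s\}})$. Since the messages are independent, $H(X_s|V)\ge\ell_s-\eta$. Call a value $(x,v)$ of $(X_s^N,V^N)$ \emph{typical} if
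\begin{equation*}
p(x|v)\le\theta\triangleq2^{-N(\ell_s-\eta-1)}.
\end{equation*}
By Hoeffding's inequality, the atypical values have probability $2^{-\Omega(N)}$.

Fix all permutations other than $\pi_s$. Let $\Phi=(F_{s'}:s'\ne s)$, which takes at most $2^{a\ell}$ values. Let $h(X_s^N)=(U_s,F_s)$, which takes $D=2^{(N-b)\ell_s}$ values. Let $\tilde p(x,v,f)$ be the joint pmf of $(X_s^N,V^N,\Phi)$, set to zero on atypical $(x,v)$. Write $\tilde p(v,f)$ for its sum over all $x$, and $\tilde p_h(z,v,f)$ for its sum over $x\in h^{-1}(z)$. The collision bound gives
\begin{equation*}
\mathbb{E}\sum_z\Big(\tilde p_h(z,v,f)-\frac{\tilde p(v,f)}{D}\Big)^2\le\sum_x\tilde p(x,v,f)^2,
\end{equation*}
and the right side is at most $\theta\,p(v)\,\tilde p(v,f)$. Applying the Cauchy--Schwarz inequality twice,
\begin{align*}
&\mathbb{E}\sum_{z,v,f}\Big|\tilde p_h(z,v,f)-\frac{\tilde p(v,f)}{D}\Big|\\
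&\quad\le\sum_{v,f}\sqrt{D\theta\,p(v)\,\tilde p(v,f)}\le\sqrt{D\theta2^{a\ell}}\le2^{-N/2}.
\end{align*}
The last step uses $-b\ell_s+N(\eta+1)+a\ell\le-N$, which follows from \eqref{eq:param} once $a\le3\gamma N$.

Let $\tau$ be the variational distance between the pmf of $((U_s,F_s),V^N,\Phi)$ and the pmf obtained by making $(U_s,F_s)$ uniform and independent of $(V^N,\Phi)$. Restoring the atypical mass gives $\mathbb{E}\tau\le2^{-\Omega(N)}$. A maximal coupling and Fano's inequality give
\begin{align*}
I(U_s;V^N,\bm F)&\le\log D-H(U_s,F_s|V^N,\Phi)\\
&\le h_2(\tau)+\tau\log D,
\end{align*}
where $h_2$ is the binary entropy function. The last expression is concave in $\tau$, and $\log D=O(N)$, so its expectation vanishes. For fixed permutations, $V^N$ determines $\bm U_{\cA_r\setminus\{s\}}$. Summing over $s\in\cA_r$ with the chain rule therefore yields
\begin{equation*}
\mathbb{E}\,I(\bm U_{\cA_r};\bX^N_{\cB_r}|\bm F)\longrightarrow0 .
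\end{equation*}

\noindent\underline{The new code:}
Choose permutations and a value $\bm f$ of $\bm F$ for which the sum of the conditional error probability and all conditional leakages is at most its average. This sum tends to zero. Vertex $O(s)$ now treats $U_s$ as its message, draws $K_s$ as part of its private key, and feeds $\pi_s^{-1}(U_s,f_s,K_s)$ to the $N$ copies. This reproduces the conditional pmf given $\bm F=\bm f$.

The new code has block size $nN$, and its edges have rates $\frac1n\log m_e$. As $N\to\infty$, its error and leakages vanish, and its message rates tend to $(1-(\lambda+2)\gamma)\ell_s/n$. A diagonal sequence with $\gamma\to0$ and $n\to\infty$ shows that $\bR\in\Cs(I)$.\hfill$\blacksquare$

\end{document}
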